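# Lasserre Rounding, Higher Eigenvalues, and a Short Proof of the Guruswami–Sinop Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guruswami and Sinop showed that $O(r/\varepsilon^2)$ rounds of the Lasserre hierarchy approximate quadratic integer programs with positive semidefinite objectives, Minimum Bisection among them, within a factor $\frac{1+\varepsilon}{\min\{1,\lambda_{r+1}\}}$. Here $\lambda_{r+1}$ is the $(r+1)$'th smallest eigenvalue of the normalized objective matrix. Their analysis repeatedly applies a theorem on column-based low-rank approximation.

We give a short, self-contained proof that uses only the spectral theorem and Pythagoras' theorem. The variables to condition on are chosen deterministically in one pass, and the number of rounds drops to $O(r/\varepsilon)$.

We also correct the normalization for objectives that have negative entries between two labels of the same variable. This case does not arise in the graph applications, and we show that the original statement fails there.

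## 1 Introduction

Graph partitioning problems such as Minimum Bisection have long resisted constant factor approximation on worst-case inputs. Much more is possible when the Laplacian has few small eigenvalues. Guruswami and Sinop [GS11] proved a general result of this kind, for minimizing a positive semidefinite (PSD) quadratic form over labelings subject to linear constraints. Their algorithm solves a Lasserre relaxation, samples labels for a small *seed set*, and labels the other variables independently from their conditional marginals. The difficulty lies in showing that a good seed set exists.

In this work, we prove their main theorem by an elementary argument. The whole proof is in Section 4 and quotes no result on hierarchies or low-rank approximation.

**Perspective.** The theorem is delicate because its guarantee is multiplicative. The optimum may be exponentially smaller than the total weight of the instance, and the number of seeds must not depend on this ratio. The usual argument, which conditions until the total variance is small, starts from a potential on the scale of the total weight. We use a potential that is on the scale of the desired bound from the start.

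### 1.1 Summary of results

We first state the results informally, writing $\lambda=\min\{1,\lambda_{r+1}\}$.

- ROUNDING (Theorem 4; the main technical theorem, Theorem 31, of [GS11]): Given a Lasserre solution of value $\eta$, we deterministically find at most $r+2r/\varepsilon$ seeds for which the expected cost of rounding is at most $(1+\varepsilon)^2\eta/\lambda$. The original bounds are $O(r/\varepsilon^2)$ and $\frac{1+\varepsilon}{1-\varepsilon}\cdot\eta/\lambda$.

- QUADRATIC INTEGER PROGRAMS (Theorem 5; Theorem 14 of [GS11]): With $O(r/\varepsilon)$ rounds we obtain ratio $(1+\varepsilon)/\lambda$. The linear constraints hold up to the fluctuations of a sum of independent variables.

- MINIMUM BISECTION (Corollary 6; Theorem 4 and Corollary 15 of [GS11]): We obtain the same ratio on weighted graphs in time $n^{O(r/\varepsilon)}$. A target size $\mu$ is met up to $O(\sqrt{\mu\log(1/\varepsilon)})$.

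**Remark 1** (Normalization). In [GS11] the objective matrix is normalized by its diagonal. We prove their trace inequality, with this normalization, for every PSD matrix. We prove their bound on the cost whenever no entry joining two labels of the *same* variable is negative. These entries are zero in all of their graph applications.

Without such a condition the cost bound is false, and the corresponding algorithm would imply $\mathsf{NP}=\mathsf{RP}$ (Appendix A). For arbitrary PSD matrices one should normalize by the block diagonal, and the same proof covers this case. □

### 1.2 Our Techniques

The proof in [GS11] rests on the column selection theorem of [GS12]. That theorem combines a determinantal formula for volume sampling [DRVW06], a Schur-concavity bound for ratios of symmetric polynomials, and a derandomization through characteristic polynomials [DR10]. Von Neumann's trace inequality then gives a ratio of about $1+1/\lambda$. Finally, $1/\varepsilon$ phases of column selection bring the ratio down to $(1+\varepsilon)/\lambda$. We replace all of this with two observations.

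First, we write the rounding cost in the eigenbasis of the *objective*. It exceeds $\eta/\lambda$ by at most the squared distances of $r$ fixed vectors from the span of the seed vectors. Only these $r$ vectors need to be approximated, so there is no need for phases.

Second, we perturb each singleton SDP vector in a new direction of its own. The perturbed vectors together approximate the $r$ targets well. As far as squared distances are concerned, having a perturbed vector is *exactly a convex combination* of having the true vector and not having it. So we visit the vectors in turn and take the better of the two options, paying a fixed price for each vector that we keep.

### 1.3 Related work on rounding and column selection

The rounding scheme, the formula for its cost (Lemma 7, up to the correction above), and the passage from higher order vectors to singletons are due to [GS11]. Propagation rounding goes back to [AKK+08], and Barak, Raghavendra and Steurer [BRS11] independently analyzed it through global correlation. The later version [GS13] and the exposition in [Raj22] also use $O(r/\varepsilon^2)$ rounds.

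Anderson, Hopkins, Rajaraman and Steurer [AHRS25] split the rounding error along eigenspaces, much as in our first observation. They handle the low-dimensional part by enumerating a net, and obtain additive guarantees from the basic SDP. For a multiplicative guarantee, the size of such a net would depend on the ratio of total weight to optimum. Their method also does not round a given Lasserre solution.

Our second observation was suggested by the theory of determinantal point processes. Read as probabilities, our convex weights describe the sequential sampler (see [Pou20]) for such a process. Its expected residual and its marginals are known to be given by ridge regression; see Dereziński, Khanna and Mahoney [DKM20], and also [MDK20, DM21].

Several other ingredients have precedents. Our bound on the initial potential is in essence the bound on ridge leverage scores in [CMM17]. Taking the better option is the method of conditional expectations, used for column selection in [DR10]. Selecting columns to fit $r$ target vectors appears in [CM08, BDM11]. Our contribution is the direct geometric argument, with one potential controlling both size and error, and its use in place of the iterated analysis.

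### 1.4 Organization

Section 2 gives the definitions and states the main theorem. Section 3 derives the approximation algorithms from it, and Section 4 proves it. Appendix A justifies Remark 1 and is not used elsewhere.

## 2 Lasserre hierarchy and propagation rounding

Let $V$ be a set of $n$ variables with labels in $[k]$, and let $N=kn$. We identify a labeling with its indicator vector $\widetilde x\in\{0,1\}^{V\times[k]}$. We use the hierarchy of [Las02] in the notation of [GS11].

**Definition 1** (Lasserre vectors). A solution $x\in\mathbf{Lasserre}^{(r')}(V\times[k])$ consists of vectors $x_S(f)$, for $S\subseteq V$ with $|S|\le r'+1$ and $f\in[k]^S$, such that:

1. $\|x_\emptyset\|=1$.
2. $\langle x_S(f),x_T(g)\rangle$ is zero if $f$ and $g$ disagree somewhere. Otherwise it depends only on the combined labeling of $S\cup T$.
3. For $|S|\le r'$ and $u\notin S$, the vector $x_S(f)$ is the sum of $x_{S\cup\{u\}}(g)$ over the $k$ extensions $g$ of $f$.

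We write $x_u(i)$ for the singleton vectors, and $\mathcal X$ for the matrix with these $N$ columns. The objective $\widetilde x^TL\widetilde x$ is relaxed to $\mathsf{Tr}(\mathcal X^T\mathcal XL)$.

**Definition 2** (Rounding distribution). Given a seed set $S$ with $|S|\le r'$, choose $f\in[k]^S$ with probability $\|x_S(f)\|^2$. Then, independently for each $u\in V$, choose label $i$ with probability
$$p_f(u,i)=\frac{\langle x_S(f),x_u(i)\rangle}{\|x_S(f)\|^2}.$$
We denote the distribution of the resulting labeling by $\mathcal D_S$.

By Definition 1, the vectors $x_S(f)$ for a fixed $S$ are orthogonal and sum to $x_\emptyset$. The numbers $p_f(u,i)$ are nonnegative and sum to $1$ over $i$. So $\mathcal D_S$ is well defined. It never gives $u$ the label $i$ if $x_u(i)=0$, and always does so if $x_u(i)=x_\emptyset$.

Let $\Pi_S$ be the orthogonal projection onto the span of $\{x_S(f)\}_f$, and let $\Pi_S^\perp=I-\Pi_S$. By property 3,
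$$x_u(i)=\sum_{f:\,f(u)=i}x_S(f)\ \in\ \operatorname{range}(\Pi_S)\qquad\text{for all }u\in S,\ i\in[k].\tag{1}$$

**Definition 3** (Normalization). Let $L\succeq0$ be indexed by $V\times[k]$. Let $\operatorname{blk}(L)$ keep the entries $L_{(u,i),(u,j)}$ and be zero elsewhere. We call $D$ *admissible* for $L$ if

- $D=\operatorname{blk}(L)$, or
- $D=\operatorname{diag}(L)$ and $\operatorname{blk}(L)$ has no negative entry.

For $D\in\{\operatorname{diag}(L),\operatorname{blk}(L)\}$ of rank $m$, let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $D^{-1/2}LD^{-1/2}$ on the range of $D$. We also write them as $\lambda_t[L;D]$, and set $\lambda_t=\infty$ for $t>m$.

The kernel of $D$ is spanned by vectors $z$ that are supported on one coordinate or one block and have $z^TLz=0$. Hence $\ker D\subseteq\ker L$. If $q_1,\dots,q_m$ are orthonormal eigenvectors for $\lambda_1,\dots,\lambda_m$, and $w_t=D^{1/2}q_t$, it follows that
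$$D=\sum_{t\le m}w_tw_t^T,\qquad L=\sum_{t\le m}\lambda_tw_tw_t^T.\tag{2}$$

**Theorem 4** (Main theorem on rounding). *Let $r$ be a positive integer, $\varepsilon\in(0,1)$, $r'=\lfloor r+2r/\varepsilon\rfloor$, and $x\in\mathbf{Lasserre}^{(r')}(V\times[k])$. Let $L\succeq0$ and $D\in\{\operatorname{diag}(L),\operatorname{blk}(L)\}$. Put*
$$\eta=\mathsf{Tr}(\mathcal X^T\mathcal XL),\qquad\lambda=\min\{1,\lambda_{r+1}[L;D]\},$$
*and suppose $\lambda>0$. In deterministic time $O(N^4)$ we can find $S\subseteq V$ with $|S|\le r'$ and*
$$\mathsf{Tr}(\mathcal X^T\Pi_S^\perp\mathcal XD)+\mathsf{Tr}(\mathcal X^T\Pi_S\mathcal XL)\le(1+\varepsilon)^2\,\frac\eta\lambda.\tag{3}$$
*If $D$ is admissible, then also*
$$\mathbb E_{\widetilde x\sim\mathcal D_S}\big[\widetilde x^TL\widetilde x\big]\le(1+\varepsilon)^2\,\frac\eta\lambda.\tag{4}$$

Note that $(1+\varepsilon)^2\le\frac{1+\varepsilon}{1-\varepsilon}$. Time is counted in arithmetic operations, given $L$ and $\mathcal X^T\mathcal X$, with the usual charge of $O(N^3)$ for diagonalizing a symmetric matrix.

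## 3 Algorithms for Quadratic Integer Programming and Graph Partitioning

We derive the algorithmic statements as in [GS11], deferring the proof of Theorem 4 to Section 4. Here we take $\varepsilon\le1/2$; for larger $\varepsilon$, run the algorithm with $\varepsilon=1/2$.

Call $\Delta$ a *$\delta$-tolerance* for the constraint $\langle b,\widetilde x\rangle\ge c$ if $\Pr[\langle b,\widetilde x\rangle<c-\Delta]\le\delta$ whenever the variables are labeled independently and $\mathbb E\langle b,\widetilde x\rangle\ge c$. For example, Hoeffding's inequality gives $\Delta=\|b\|_2\sqrt{\ln(1/\delta)}$.

**Theorem 5.** *Let $L\succeq0$, let $D$ be admissible, and let $\lambda=\min\{1,\lambda_{r+1}[L;D]\}>0$. Let $\mathsf{OPT}$ be the minimum of $\widetilde x^TL\widetilde x$ over labelings that satisfy*
$$\widetilde x_u(i)=0\ \text{ for }(u,i)\in Z,\qquad\langle b_j,\widetilde x\rangle\ge c_j\ \text{ for }j\in[\ell].$$
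*Given $\frac{\varepsilon}{2\ell}$-tolerances $\Delta_j$, we can find with high probability a labeling that vanishes on $Z$ and has*
$$\widetilde x^TL\widetilde x\le\frac{1+\varepsilon}{\lambda}\,\mathsf{OPT},\qquad\langle b_j,\widetilde x\rangle\ge c_j-\Delta_j\ \text{ for }j\in[\ell].$$
*The running time is $(kn)^{O(r/\varepsilon)}$ times a polynomial in the input size.*

*Proof.* Let $r'=\lfloor r+40r/\varepsilon\rfloor$. Solve the $r'$-round relaxation with $x_u(i)=0$ on $Z$ and with the constraints
$$\sum_{u,i}b_j(u,i)\langle x_S(f),x_u(i)\rangle\ge c_j\|x_S(f)\|^2\qquad\text{for all }j,\ |S|\le r',\ f\in[k]^S.\tag{5}$$
Its value is $\eta\le\mathsf{OPT}$. Theorem 4 with accuracy $\varepsilon/20$ gives a seed set with expected cost at most $(1+\varepsilon/8)\eta/\lambda$. By Markov's inequality, the cost is at most $(1+\varepsilon)\eta/\lambda$ with probability at least
$$1-\frac{1+\varepsilon/8}{1+\varepsilon}\ge\frac{7\varepsilon}{12}.$$

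Conditioned on $f$, the labels are independent, and (5) says that $\mathbb E[\langle b_j,\widetilde x\rangle\mid f]\ge c_j$. So some tolerance is exceeded with probability at most $\varepsilon/2$. One sample therefore succeeds with probability at least $\varepsilon/12$, and we take $O(n/\varepsilon)$ samples. □

**Remark 2** (Errors in the SDP solution). As is customary, we treat the SDP as solved exactly. Theorem 4 uses only Definition 1, and the rest is stable under small errors. If (5) holds up to an additive $\zeta$, then $\mathbb E[\langle b_j,\widetilde x\rangle\mid f]\ge c_j-\sqrt\zeta$ outside a set of $f$ of total probability at most $k^{r'}\sqrt\zeta$. □

**Corollary 6** (Minimum Bisection). *Let $G$ be a weighted graph without isolated vertices, with normalized Laplacian $\mathcal L$, and let $F,B\subseteq V$ be disjoint. Let $\mathsf{OPT}$ be the least weight of a cut $(U,V\setminus U)$ with $F\subseteq U\subseteq V\setminus B$ and $|U\setminus F|=\mu$. In time $n^{O(r/\varepsilon)}$ we can find, with high probability, a cut of weight at most $\frac{1+\varepsilon}{\min\{1,\lambda_{r+1}(\mathcal L)\}}\mathsf{OPT}$ with*
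$$F\subseteq U\subseteq V\setminus B,\qquad|U\setminus F|=\mu\pm O\big(\sqrt{\mu\log(1/\varepsilon)}\big).$$

*Proof.* Take $k=2$, and let $U$ be the set of vertices with label $1$. Let $L$ be the Laplacian of $G$ on the coordinates $(u,1)$, and zero elsewhere. Then $D=\operatorname{diag}(L)=\operatorname{blk}(L)$ is admissible, and $\lambda_t[L;D]=\lambda_t(\mathcal L)$.

Apply Theorem 5, expressing $F$ and $B$ through $Z$ and the size condition by two inequalities. If $\mu\ge\log(1/\varepsilon)$, the Chernoff bound gives the stated tolerance. Otherwise, try all of the at most $n^\mu$ candidate sets. □

The other graph partitioning results of [GS11] are reductions to the same rounding theorem, and we do not repeat them. Their result on Unique Games is a separate theorem, which we do not treat.

## 4 The Seed Selection Algorithm and Its Analysis

### 4.1 The expected cost of rounding

**Lemma 7.** *If $D$ is admissible for $L$, then for every seed set $S$,*
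$$\mathbb E_{\widetilde x\sim\mathcal D_S}\big[\widetilde x^TL\widetilde x\big]\le\mathsf{Tr}(\mathcal X^T\Pi_S^\perp\mathcal XD)+\mathsf{Tr}(\mathcal X^T\Pi_S\mathcal XL).$$

*Proof.* The nonzero vectors $x_S(f)$ form an orthogonal basis for the range of $\Pi_S$, so
$$\langle\Pi_Sx_u(i),\Pi_Sx_v(j)\rangle=\sum_f\|x_S(f)\|^2\,p_f(u,i)\,p_f(v,j)\ \ge\ 0.\tag{6}$$
For $u\ne v$, this equals $\mathbb E[\widetilde x_u(i)\widetilde x_v(j)]$.

For $u=v$, we have instead $\mathbb E[\widetilde x_u(i)\widetilde x_u(j)]=\langle x_u(i),x_u(j)\rangle$. Indeed, both sides are $0$ if $i\ne j$, and both are $\langle x_\emptyset,x_u(i)\rangle$ if $i=j$. This value is (6) plus $\langle\Pi_S^\perp x_u(i),\Pi_S^\perp x_u(j)\rangle$. Summing against $L$ proves the lemma, with equality, for $D=\operatorname{blk}(L)$.

For $i\ne j$, the additional term is the negative of (6), so it is at most $0$. If $\operatorname{blk}(L)$ has no negative entry, dropping these terms cannot decrease the sum. This gives the case $D=\operatorname{diag}(L)$. □

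### 4.2 Choosing columns in one pass

Write $\rho(z,H)$ for the *squared* distance from a vector $z$ to a subspace $H$.

**Lemma 8.** *Let $X$ be a matrix with columns $X_1,\dots,X_N$, let $q_1,\dots,q_r\in\mathbb R^N$ be orthonormal, and let $\varepsilon>0$. Put $y_t=Xq_t$ and $a=\|X\|_F^2-\sum_{t\le r}\|y_t\|^2$. Given $X^TX$ and the $q_t$, we can find in deterministic time $O(N^4)$ a set $T\subseteq[N]$ with*
$$|T|\le r+\frac{2r}\varepsilon\qquad\text{and}\qquad\sum_{t\le r}\rho\big(y_t,\operatorname{span}\{X_j\}_{j\in T}\big)\le(2\varepsilon+\varepsilon^2)\,a.$$

*Proof.* Extend the $q_t$ to an orthonormal basis of $\mathbb R^N$ and put $y_t=Xq_t$ for all $t$, so that $a=\sum_{t>r}\|y_t\|^2$. If $a=0$, then $X$ has rank at most $r$, and we take a basis among its columns.

Otherwise let $\gamma=\varepsilon a/r$. Take orthonormal vectors $e_1,\dots,e_N$ in new dimensions, orthogonal to all columns of $X$, and set
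$$Y_j=X_j+\sqrt\gamma\,e_j.$$
For $0\le i\le N$ and $T\subseteq[i]$, define
$$H_i(T)=\operatorname{span}\big(\{X_j\}_{j\in T}\cup\{Y_j\}_{j>i}\big),$$
$$\Phi_i(T)=\gamma|T|+\sum_{j>i}\rho\big(X_j,H_i(T)\big)+\frac1\varepsilon\sum_{t\le r}\rho\big(y_t,H_i(T)\big).$$
The algorithm starts with $T=\emptyset$. For $i=1,\dots,N$, it adds $i$ to $T$ if $\Phi_i(T\cup\{i\})<\Phi_i(T)$. Each evaluation of $\Phi$ takes $O(N^3)$ operations, by Gram–Schmidt in dimension at most $2N$.

*The potential starts small.* The space $H_0=H_0(\emptyset)$ contains $0$. It also contains $\sum_jq_t(j)Y_j$, whose squared distance from $y_t$ is $\gamma$. Hence $\rho(y_t,H_0)\le\min\{\gamma,\|y_t\|^2\}$. If $P$ is the projection onto $H_0^\perp$, then
$$\sum_{j\le N}\rho(X_j,H_0)=\|PX\|_F^2=\sum_{t\le N}\rho(y_t,H_0)\le r\gamma+a.$$
Therefore $\Phi_0(\emptyset)\le r\gamma+a+r\gamma/\varepsilon=(2+\varepsilon)a$.

*The potential never increases.* Fix $T\subseteq[i-1]$ and write $H=H_i(T)$. Adding $X_i$ to $H$ gives $H_i(T\cup\{i\})$, and adding $Y_i$ gives $H_{i-1}(T)$. Let $v$ be the component of $X_i$ orthogonal to $H$. Since $e_i$ is orthogonal to $H$ and to $X_i$, the corresponding component of $Y_i$ is $v+\sqrt\gamma\,e_i$, of squared length $\|v\|^2+\gamma$.

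Let $z$ be in the column span of $X$, so that $z\perp e_i$. By Pythagoras' theorem, adding $X_i$ to $H$ lowers the squared distance of $z$ by $\langle z,v\rangle^2/\|v\|^2$ (by $0$ if $v=0$). Adding $Y_i$ lowers it by $\langle z,v\rangle^2/(\|v\|^2+\gamma)$. The second amount is $\theta$ times the first, where
$$\theta=\frac{\|v\|^2}{\|v\|^2+\gamma}\in[0,1)$$
does not depend on $z$. Thus
$$\rho\big(z,H_{i-1}(T)\big)=\theta\,\rho\big(z,H_i(T\cup\{i\})\big)+(1-\theta)\,\rho\big(z,H_i(T)\big).\tag{7}$$

For $z=X_i$, the right side is $(1-\theta)\|v\|^2=\theta\gamma$. So the term $j=i$ of $\Phi_{i-1}(T)$ pays exactly for the average increase in $\gamma|T|$. Applying (7) to all the other distance terms gives
$$\Phi_{i-1}(T)=\theta\,\Phi_i(T\cup\{i\})+(1-\theta)\,\Phi_i(T).$$
The smaller of the two options is therefore at most $\Phi_{i-1}(T)$.

*Conclusion.* The final set $T$ satisfies
$$\gamma|T|+\frac1\varepsilon\sum_{t\le r}\rho\big(y_t,\operatorname{span}\{X_j\}_{j\in T}\big)=\Phi_N(T)\le(2+\varepsilon)a.$$
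Both terms on the left are nonnegative, and the two claimed bounds follow. □

### 4.3 Proof of the main theorem

*Proof of Theorem 4.* Let $m$, $q_t$ and $w_t$ be as in (2). We may assume $r\le m$, since lowering a larger $r$ to $m$ does not change $\lambda$. Put $X=\mathcal XD^{1/2}$ and $y_t=Xq_t=\mathcal Xw_t$ for $t\le m$. By (2),
$$\|X\|_F^2=\sum_t\|y_t\|^2,\qquad\eta=\sum_t\lambda_t\|y_t\|^2.$$
Apply Lemma 8 to $X$ and $q_1,\dots,q_r$, noting that $a=\sum_{t>r}\|y_t\|^2\le\eta/\lambda$.

Let $S$ be the set of variables that occur in the resulting set $T\subseteq V\times[k]$. Then $|S|\le r'$. Column $(u,i)$ of $X$ is a linear combination of $x_u(1),\dots,x_u(k)$. So by (1), every selected column lies in the range of $\Pi_S$, and
$$\sum_{t\le r}\|\Pi_S^\perp y_t\|^2\le(2\varepsilon+\varepsilon^2)\,\frac\eta\lambda.$$

By (2), the left side of (3) is the first sum below. We have $\lambda_t\le\lambda_t/\lambda$ for all $t$, and $1\le\lambda_t/\lambda$ for $t>r$. Hence
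$$\sum_t\Big(\|\Pi_S^\perp y_t\|^2+\lambda_t\|\Pi_Sy_t\|^2\Big)\ \le\ \sum_t\frac{\lambda_t}\lambda\|y_t\|^2+\sum_{t\le r}\|\Pi_S^\perp y_t\|^2\ \le\ (1+\varepsilon)^2\,\frac\eta\lambda.$$
This proves (3), and Lemma 7 gives (4). □

## A Negative Entries Within a Block

Claim 29 of [GS11] applies the formula for two distinct variables to every off-diagonal entry, including those that join two labels of one variable. As a result, their Theorem 31(4) and Theorem 14 are stated with $D=\operatorname{diag}(L)$ for all PSD $L$. We show that neither can be proved in that generality, the second unless $\mathsf{NP}=\mathsf{RP}$.

Let $k=2$. For $z\in\mathbb R^{V\times[2]}$, put $s_u=z_u(1)-z_u(2)$ and $\tau_u=z_u(1)+z_u(2)$, and let $\bar\tau$ be the average of the $\tau_u$. Given a PSD form $Q(s)$ with diagonal entries at most $d$, define $L\succeq0$ by
$$z^TLz=Q(s)+\|s\|^2+\sum_u(\tau_u-\bar\tau)^2.$$
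A labeling costs $n+Q(s)$. The diagonal entries of $L$ are at most $2+d$, and $z^TLz\ge2\|z\|^2$ on the hyperplane $\bar\tau=0$. By the Courant–Fischer theorem,
$$\lambda_2[L;\operatorname{diag}(L)]\ge\frac2{2+d}.\tag{8}$$

**Proposition 9.** *For every even $n$ there are $L\succeq0$ with $\lambda_2[L;\operatorname{diag}(L)]\ge2/3$ and a Lasserre solution of value $n$, valid for any number of rounds, such that every seed set $S$ has expected cost at least $2n-2|S|$.*

For $r=1$ and $\varepsilon=0.1$, the unrestricted statement would give cost at most $11n/6$ with $O(1)$ seeds.

*Proof.* Take $Q(s)=\sum_j(s_{2j-1}-s_{2j})^2$, so $d=1$. Give each pair a common uniform label, independently across pairs. Let $x_S(f)$ be the indicator, in $L^2$ of this distribution, of the event that $S$ is labeled by $f$. This solution has value $n$. Under $\mathcal D_S$, each pair disjoint from $S$ gets two independent uniform labels, and so contributes $2$ to $\mathbb E\,Q$. □

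**Proposition 10.** *For programs with two labels, forbidden labels, no linear constraints, and $\lambda_2[L;\operatorname{diag}(L)]\ge0.6$, it is NP-hard to distinguish $\mathsf{OPT}=n$ from $\mathsf{OPT}>1.8n$.*

For $r=1$ and $\varepsilon=0.05$, the unrestricted statement would give ratio $1.75$ in randomized polynomial time.

*Proof.* We use the hardness of Label Cover [ALM+98, Raz98]. An instance is a bipartite graph on $A\cup B$, regular on $A$, with maps $\pi_{uv}:[R]\to[R]$ on its edges. An assignment $\alpha$ satisfies the edge $uv$ if $\pi_{uv}(\alpha_u)=\alpha_v$. For some constant $R$, it is NP-hard to distinguish satisfiable instances from those in which no assignment satisfies more than a $1/200$ fraction of the edges.

Let $J=A\times\{\pm1\}^R$. Let $\mathcal V\subseteq\mathbb R^J$ be the linear space of functions $(u,g)\mapsto\langle g,p_u\rangle$, where the vectors $p_w\in\mathbb R^R$, for $w\in A\cup B$, satisfy
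$$p_v(\beta)=\sum_{\alpha:\,\pi_{uv}(\alpha)=\beta}p_u(\alpha)\qquad\text{for all edges }uv\text{ and all }\beta\in[R].$$
Create a group of $K=3\cdot10^4|J|$ variables for each element of $J$, so $n=K|J|$. Forbid label $2$ in the groups $(u,\mathbf 1)$. Let $h\in\mathbb R^J$ list the group averages of $s$, and put
$$Q(s)=\big(\|s\|^2-K\|h\|^2\big)+10^4\,n\,\rho(h,\mathcal V).$$
Both summands are PSD, and the diagonal entries are at most $1+10^4n/K^2=4/3$. So (8) gives $\lambda_2\ge0.6$.

If $\alpha$ satisfies all edges, set $s=g(\alpha_u)$ on the group $(u,g)$. Then $Q=0$, and the cost is $n$.

Conversely, suppose a feasible labeling has $Q\le0.8n$. Then $\|h\|^2\ge0.2|J|$, and some $h'\in\mathcal V$, given by vectors $p_w$, has $\|h-h'\|\le0.01$. For $u\in A$,
$$\|p_u\|_1=\max_gh'(u,g)\le1.01,\qquad\sum_\alpha p_u(\alpha)=h'(u,\mathbf 1)\ge0.99.$$
So the negative entries of $p_u$ have total magnitude at most $0.01$.

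The average of $\|p_u\|_2^2$ over $A$ is $\|h'\|^2/|J|\ge0.19$, and $\|p_u\|_2^2\le1.01\|p_u\|_\infty$. Hence at least a $0.08$ fraction of the $u\in A$ have a label $\alpha_u$ with $p_u(\alpha_u)\ge0.1$. Every neighbor $v$ of such a $u$ has $p_v(\pi_{uv}(\alpha_u))\ge0.09$.

Since $\|p_v\|_1\le1.01$, at most $11$ labels of $v$ have weight at least $0.09$. Choosing one of them at random for each such $v$ satisfies, in expectation, at least a $0.08/11>1/200$ fraction of the edges. □
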